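\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{\bf A Short Proof of the EF$k$ and PROP$k$ Characterizations\\ of Maximum Nash Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider allocating indivisible goods to agents with additive utilities by maximizing a non-decreasing welfare function that is continuous and strictly increasing on positive utility vectors.
Celine, Suksompong, and Teh showed that, on profiles where all agents can receive positive utility, maximum Nash welfare is the only such rule that guarantees envy-freeness or proportionality up to $k$ goods, even if the guarantee is required only for identical goods.
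We give a short proof of their theorem by showing directly that a larger product of utilities forces a larger welfare.
This comparison does not use continuity of the welfare function.
\end{abstract}

\section{Introduction}

A basic task in fair division is to distribute indivisible goods among agents who value them differently.
Exact fairness is out of reach already when two agents want a single good, so one settles for approximate guarantees.
Two common ones are \emph{envy-freeness up to $k$ goods (EF$k$)} and the weaker \emph{proportionality up to $k$ goods (PROP$k$)}.

A \emph{welfarist rule} allocates the goods so as to maximize a fixed function of the agents' utilities.
Taking this function to be the product gives the \emph{maximum Nash welfare (MNW)} rule, which \citet{CaragiannisKuMo19} proved to be EF1 for additive utilities.
\citet{Suksompong23} obtained a converse for additive welfarist rules, and \citet{YuenSu23} extended it to general welfarist rules.\footnote{For additive welfarist rules, \citet{CelineSuYu26} showed that it is enough to require EF1 when the goods are identical.}
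Most recently, \citet{CelineSuTe26} proved that, for any $n\ge 2$ agents and any $k\ge 1$, requiring EF$k$ or PROP$k$ for identical goods already singles out MNW.
Like that of Yuen and Suksompong, their theorem concerns profiles in which all agents can receive positive utility, and welfare functions that are continuous and strictly increasing on positive vectors.

The proof of \citet{CelineSuTe26}, which is the only one that we know of, aims to show that \emph{equal} products yield \emph{equal} welfare.
It has four stages.
First, a limit along two sequences of allocations shows that each positive vector $\bx$ maximizes welfare among the positive vectors $\by$ with $\sum_i y_i/x_i=n$.
A second limit, along ever longer chains of such comparisons and taken in both directions, shows that welfare is invariant under reciprocal scalings of two coordinates.
Vectors with the same product are then connected one coordinate at a time.
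Lastly, a separate construction handles vectors with a zero entry.

In this note, we prove the same theorem by showing instead that a \emph{smaller} product yields \emph{smaller} welfare.
The gap between the two products absorbs every error, whether it comes from rounding, from the $k$ goods, or from the finite length of a chain.
As a result, both limits of welfare values are replaced by monotonicity, and the invariance lemma and the coordinatewise argument are no longer needed.
Continuity enters only at the very end, to settle ties.
In particular, the proof also shows that if continuity is dropped from the assumptions, a rule with either fairness guarantee must still choose only MNW allocations on the profiles in question.

We keep two ideas from \citet{CelineSuTe26}: PROP$k$ forces a nearly even split of many identical goods, and distant utility vectors can be compared through small multiplicative steps.\footnote{Recovering an ordering from chains of comparisons within budget sets is a classical idea of revealed preference theory \citep{Samuelson48,Houthakker50}.}
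Our contribution is to combine them in a single finite comparison.

\section{Preliminaries}

We follow the terminology of \citet{CelineSuTe26}.
A \emph{profile} specifies a set $N=\{1,\dots,n\}$ of agents, a set $G$ of $m$ goods, and a value $u_i(g)\ge 0$ for each $i\in N$ and $g\in G$.
Utilities are additive, so a set $B\subseteq G$ is worth $u_i(B)=\sum_{g\in B}u_i(g)$ to agent~$i$.
An \emph{allocation} $A=(A_1,\dots,A_n)$ splits $G$ into disjoint bundles, one per agent, with empty bundles allowed.
We call a profile \emph{identical-good} if $u_i(g)$ depends only on~$i$, and \emph{positive-admitting} if some allocation $A$ has $u_i(A_i)>0$ for all~$i$.
Given an integer $k\ge 1$, we call $A$
\begin{itemize}
\item \emph{EF$k$} if, for all $i,j\in N$, some set $B\subseteq A_j$ of at most $k$ goods satisfies $u_i(A_i)\ge u_i(A_j\setminus B)$;
\item \emph{PROP$k$} if, for all $i\in N$, some set $B\subseteq G\setminus A_i$ of at most $k$ goods satisfies $u_i(A_i\cup B)\ge u_i(G)/n$.
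\end{itemize}

By a \emph{welfare function} we mean any non-decreasing map $f:[0,\infty)^n\to[-\infty,\infty)$.
An allocation is \emph{$f$-optimal} if it maximizes the \emph{welfare} $f(u_1(A_1),\dots,u_n(A_n))$ over all allocations~$A$.
The \emph{welfarist rule} associated with $f$ may return any $f$-optimal allocation.
For a vector $\bx=(x_1,\dots,x_n)$, let $P(\bx)=x_1x_2\cdots x_n$.
In a positive-admitting profile, the \emph{MNW allocations} are the $P$-optimal ones.

We use the same two standard facts as the original proof.
First, in a positive-admitting profile, every MNW allocation is EF1, and hence EF$k$ for all $k\ge1$ \citep{CaragiannisKuMo19}.
Second, EF$k$ implies PROP$k$.\footnote{Let $B$ consist of the $k$ goods outside $A_i$ that agent~$i$ values most, or of all goods outside $A_i$ if there are fewer than~$k$. Then EF$k$ gives $u_i(A_i\cup B)\ge u_i(A_j)$ for every $j\in N$, and we sum over~$j$.}

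\section{The Result}

The characterization rests on the following lemma, in which $f$ need not be continuous.
Products and powers of vectors are taken entrywise; for example, $\br\bz=(r_1z_1,\dots,r_nz_n)$.

\begin{lemma}
\label{lem:order}
Let $n\ge 2$ and $k\ge 1$ be integers, and let the welfare function $f$ be strictly increasing on $(0,\infty)^n$.
If every positive-admitting identical-good profile with $n$ agents has an $f$-optimal allocation that is PROP$k$, then
\begin{equation}
\label{eq:order}
f(\by)<f(\bx)\quad\text{for all $\bx,\by\in[0,\infty)^n$ with $P(\by)<P(\bx)$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $P(\by)<P(\bx)$, so that $\bx$ is positive.
We may assume that $\by$ is positive too, since slightly raising its zero entries preserves $P(\by)<P(\bx)$ and cannot lower $f(\by)$.

At $t=0$, the function $t\mapsto\sum_{i\in N}(y_i/x_i)^t$ has value $n$ and derivative $\ln(P(\by)/P(\bx))<0$.
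Hence, for some positive integer $S$, the numbers $r_i=(y_i/x_i)^{1/S}$ have average $\mu<1$.
It suffices to show that
\begin{equation}
\label{eq:step}
f(\br\bz)<f(\bz)\quad\text{for all $\bz\in(0,\infty)^n$,}
\end{equation}
because then $f(\bx)>f(\br\bx)>\dots>f(\br^S\bx)=f(\by)$.

To prove \eqref{eq:step}, choose $L>0$ so large that $\lambda=\mu+nk/L<1$.
Take $m=\sum_{i\in N}\lceil Lr_i\rceil$ goods, each worth $z_i/L$ to agent~$i$.
Giving $\lceil Lr_i\rceil$ goods to each agent~$i$ provides her with utility at least $r_iz_i>0$.
Thus, the profile is positive-admitting and its optimal welfare is at least $f(\br\bz)$.
By assumption, some PROP$k$ allocation $A$ attains this optimum.
PROP$k$ requires each bundle to contain at least $m/n-k$ goods, so for every $i\in N$,
\[
|A_i|\le m-(n-1)\left(\frac mn-k\right)=\frac mn+(n-1)k\le L\mu+1+(n-1)k\le L\lambda.
\]
Therefore $u_i(A_i)\le\lambda z_i$ for all $i$, and
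\[
f(\br\bz)\le f(u_1(A_1),\dots,u_n(A_n))\le f(\lambda\bz)<f(\bz).\qedhere
\]
\end{proof}

The full characterization now follows.

\begin{theorem}[\citealp{CelineSuTe26}]
\label{thm:main}
Let $n\ge 2$ and $k\ge 1$ be integers, and let the welfare function $f$ be continuous and strictly increasing on $(0,\infty)^n$.
Each of the conditions below implies the other two.
\begin{enumerate}[label=(\alph*)]
\item In every positive-admitting profile with $n$ agents, all $f$-optimal allocations are EF$k$.
\item In every positive-admitting identical-good profile with $n$ agents, some $f$-optimal allocation is EF$k$.
\item The function $f$ has both of the following properties:
\begin{enumerate}[label=(\roman*)]
\item $f=q\circ P$ on $(0,\infty)^n$ for some continuous, strictly increasing $q:(0,\infty)\to\mathbb{R}$;
\item $f(\by)<f(\bx)$ whenever $\bx\in(0,\infty)^n$, $\by\in[0,\infty)^n$, and $P(\by)=0$.
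\end{enumerate}
\end{enumerate}
This remains true if (a) and (b) are both stated with PROP$k$ in place of EF$k$.
\end{theorem}

\begin{proof}
We treat the two fairness notions together.
Under (c), every $f$-optimal allocation in a positive-admitting profile gives all agents positive utility by~(ii), and is then an MNW allocation by~(i).
It is therefore EF$k$ and PROP$k$, which gives~(a).
Since an $f$-optimal allocation always exists, (a) implies~(b).

Now assume (b).
As EF$k$ implies PROP$k$, Lemma~\ref{lem:order} applies for either notion and yields~\eqref{eq:order}, of which (ii) is a special case.
For (i), put $q(t)=f(t,1,\dots,1)$ for $t>0$.
This function is continuous and strictly increasing, and it is real-valued since $q(t)>q(t/2)$.
For any $\bx\in(0,\infty)^n$, \eqref{eq:order} gives
\[
q(s)<f(\bx)<q(t)\quad\text{whenever $0<s<P(\bx)<t$.}
\]
Letting $s$ and $t$ tend to $P(\bx)$, we obtain $f(\bx)=q(P(\bx))$.
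\end{proof}

We close with a remark on continuity.
Property \eqref{eq:order} by itself ensures that every $f$-optimal allocation in a positive-admitting profile is an MNW allocation, and so it implies~(a).
Hence, for \emph{any} welfare function that is strictly increasing on $(0,\infty)^n$, continuous or not, (a), (b), and \eqref{eq:order} are equivalent, for EF$k$ as well as for PROP$k$.
On positive-admitting profiles, the only freedom that a rule can gain from discontinuity is thus to break ties among MNW allocations.

\subsection*{Declaration of Generative AI Use}

The proof and the text of this note were produced by an AI system.

\end{document}
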